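\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\df}{\doteq}
\newcommand{\RM}{\textsf{RM}}
\newcommand{\Tune}{\textsc{Tune}}
\newcommand{\Avg}{\textsc{Average}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Measurement-based Fair and Efficient Resource Allocation\\ at a Near-Optimal Rate without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resource manager divides one resource among $n$ tasks, sets their operation-levels, and observes only noisy measurements of their performance. We determine, up to logarithmic factors, how many rounds it needs to find a fair and efficient allocation in the sense of Chasparis. Each utility depends on the task's own share and operation-level. It is assumed bounded, continuous, and concave in the operation-level, and the noise is sub-Gaussian. No monotonicity, concavity or smoothness in the share is required. We give a scheme that, with probability $1-p$, reaches accuracy $\eps$ for every task within $\eps^{-2}\Lambda^{\cO(1)}$ rounds. For equal weights $\Lambda=\log(n/(\eps\rho p))$, where $\rho$ is a change of share that moves no optimal utility by more than $\eps/100$. The scheme does not know $\rho$, applies only feasible allocations, and never starves a task. We also show that, for Gaussian noise and small $\eps$, $p$ and $n\rho/\eps$, order $\eps^{-2}\Lambda$ rounds are necessary, even on monotone instances.
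\end{abstract}

\section{Introduction}

Processor time, power and bandwidth are routinely shared among tasks for which no performance model is available. A resource manager (\RM) must then learn a good division by trying allocations and measuring the results. Many tasks also have an adjustable operation-level, and the best setting depends on the share received.

Chasparis \cite{Chasparis} formulated this problem under very few assumptions. An allocation is \emph{fair} if each share is proportional to the task's weight divided by its performance. It is \emph{efficient} if each task runs at the best operation-level for its share. Performance is only assumed continuous in the share, and the resource constraint must hold in every round. The convergence theorem of \cite{Chasparis} is asymptotic: it relates a two-timescale recursion to the limit set of a differential equation. It leaves open a basic question. \emph{How many measurements does it take to find a fair and efficient allocation?}

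Measuring one utility value to accuracy $\eps$ takes order $\eps^{-2}$ rounds, and there are two reasons to expect the full problem to cost much more. First, without monotonicity, fair allocations are the stationary points of a nonconvex function of $n-1$ variables whose gradient may oscillate on arbitrarily small scales. Second, this gradient is not observed even in expectation, since each component is the value of another stochastic optimization problem.

We show that both difficulties cost only logarithmic factors. Under the utility assumptions of \cite{Chasparis}, the number of rounds is $\eps^{-2}$ times a polynomial in the logarithms of the problem parameters, including the scale of continuity (Theorem~\ref{Th:Main}). The factor $\eps^{-2}$ and one logarithm are necessary (Theorem~\ref{Th:Lower}). In particular, for utilities that are H\"older continuous with any fixed exponent, the optimal accuracy after $T$ rounds is $T^{-1/2}$ up to logarithms.

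Section~\ref{sec:Related} reviews earlier work and lists the contributions. Section~\ref{sec:Problem} states the problem, and Section~\ref{sec:Dynamics} describes the scheme. Section~\ref{sec:Properties} analyzes its components. Section~\ref{sec:Overall} proves the upper and lower bounds and treats varying demands. Section~\ref{sec:Conclusions} lists what remains open.

\textit{Notation:}
\begin{itemize}
\item $\|\cdot\|$ is the $\ell_1$ norm, and $\osc(a)\df\max_ia_i-\min_ia_i$ for $a\in\mathbb{R}^n$.
\item $\mathbf{\Delta}(n)$ is the probability simplex in $\mathbb{R}^n$.
\item $\Pi_{[a,a']}(w)$ is the point of $[a,a']$ nearest to $w$.
\item Constants in $\cO(\cdot)$ depend only on the parameters $c$ and $\sigma$ introduced below.
\end{itemize}

\section{Related Work and Contributions}\label{sec:Related}

The framework of \cite{Chasparis} grew out of CPU bandwidth management \cite{CMBA}. Finite-time results for allocation from noisy feedback have relied on the shape of the utilities. Fontaine, Mannor and Perchet \cite{FMP} bound the regret for concave returns with noisy gradients. Kandasamy et al.\ \cite{KSGJS} learn demands for max-min fairness from monotone payoffs. Their objectives differ from ours, and both use the shape to decide on which side of a measured point the solution lies. Without such an assumption, bisection still works for two tasks. For more tasks one can tabulate every utility on a grid of spacing $\rho$. For fixed $n$ this takes about $\eps^{-2}/\rho$ rounds, which is $\eps^{-3}$ for Lipschitz utilities and worse for rougher ones.

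General stochastic nonconvex optimization does not give a better bound. An $\eps$-stationary point of a smooth function requires order $\eps^{-4}$ stochastic gradients in high dimension \cite{ACDFSW}. For nonsmooth functions, the optimal cost of $\eps$-stationarity within radius $\rho$ is of order $\eps^{-3}/\rho$ \cite{CMO}. For smooth convex functions, Allen-Zhu \cite{AZ} reached nearly $\eps^{-2}$ by recursive regularization, and Foster et al.\ \cite{FSSSSW} proved a lower bound through noisy binary search. In fixed low dimension and with exact oracles, stationary points can be found by trapping the gradient flow in shrinking regions \cite{BM,HZ}. Zhou, Sugiyama and Suzuki \cite{ZSS} recently gave randomized trapping methods that use exact gradients only.

Several of our ingredients are known. The potential we use is of Beckmann's type \cite{BMW}. Adding a small penalty around each successive near-minimizer is the idea behind the variational principles of Ekeland \cite{Ekeland} and Borwein and Preiss \cite{BP}. It is closely related to recursive regularization and to the slowly growing tolerance in \cite{BM,HZ}. Our estimator is a multilevel Monte Carlo method \cite{Giles}; see \cite{SHK} for recent work on nested problems. The operation-level search is a noisy trisection in the spirit of \cite{AFHKR}, and the allocation step uses the trimming technique of knapsack approximation \cite{Lawler}. What ties these together is an estimate of the potential whose error is \emph{proportional to the $\ell_1$ distance from the current allocation}, simultaneously for all allocations. The constant of proportionality does not depend on $n$ or on the modulus of continuity.

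The contributions, under Assumptions~\ref{As:Noise} and~\ref{As:Utility}, are as follows.
\begin{enumerate}
\item We give a scheme that finds an $\eps$-fair and $\eps$-efficient allocation in $\eps^{-2}$ rounds up to logarithmic factors. Its computation is linear in $n$, up to a polynomial in $1/\eps$ and the same logarithms. Feasibility, starvation avoidance and balance hold in every round.
\item For Gaussian noise, we prove that the factor $\eps^{-2}$ and the logarithmic dependence on the number of tasks, the confidence and the scale of continuity are all necessary.
\item When utilities drift and their scale of continuity is known, we show that the largest drift per round compatible with accuracy $\eps$ in most rounds is $\eps^3$, up to logarithmic factors.
\end{enumerate}

\section{Problem Formulation and Objective}\label{sec:Problem}

\subsection{Framework}

There are $n\ge2$ tasks with known weights $\lambda_i\in(0,1]$. Write $\pi_i\df\lambda_i/\sum_j\lambda_j$ and $\underline{\pi}\df\min_i\pi_i\le1/n$. In round $k$, the \RM{} selects shares $v(k)\in\mathbf{\Delta}(n)$ and operation-levels $s(k)\in[0,1]^n$, possibly at random. It then observes
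\[
\tilde u_i(k)=u_i(s_i(k),v_i(k))+\eta_i(k),\qquad i=1,\dots,n.
\]
The user demands are fixed until Section~\ref{sec:Drift} and are omitted from the notation.

\begin{assumption}[Noise]\label{As:Noise}
There are a known $\sigma>0$ and a number $b\ge0$ such that, given the past and the decision of round $k$, the conditional expectation of $e^{\theta\eta_i(k)}$ is at most $e^{\theta^2\sigma^2/2+b|\theta|}$ for all $\theta\in\mathbb{R}$.
\end{assumption}

Bounded noise with zero conditional mean satisfies this with $b=0$. The bias $b$ is included for use in Section~\ref{sec:Drift}. Independence across tasks is not needed.

\subsection{Utility function, fairness and efficiency}

\begin{assumption}[Utility function]\label{As:Utility}
For a known $c\ge2$, each $u_i:[0,1]^2\to[1,c]$ is continuous, and $u_i(\cdot,w)$ is concave for every share $w$.
\end{assumption}

These are conditions (U1) and (U2) of \cite{Chasparis}, without differentiability. The fairness measure of \cite{Chasparis} can be written as
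\[
\Phi_i(s,v)=\frac{\lambda_i}{u_i}\Big(1-\frac{v_i}{\phi_i}\Big),\qquad
\phi_i\df\frac{\lambda_i/u_i}{\sum_j\lambda_j/u_j},
\]
where $u_j=u_j(s_j,v_j)$. Let $u_i^*(w)\df\max_{s\in[0,1]}u_i(s,w)$, which is a continuous function.

\begin{definition}\label{Def:Fair}
A pair $(s,v)$ is \emph{$\eps$-fair} if $|v_i/\phi_i-1|\le\eps$ for all $i$. It is \emph{$\eps$-efficient} if $u_i(s_i,v_i)\ge u_i^*(v_i)-\eps$ for all $i$.
\end{definition}

This relative notion of fairness implies $|\Phi_i|\le\eps$ and remains meaningful when shares are small. For positive shares, put $\gamma_i\df\log(v_iu_i(s_i,v_i)/\pi_i)$. Then $v_i/\phi_i=\sum_jv_je^{\gamma_i-\gamma_j}$. Hence, for $\eps\le1/2$,
\begin{equation}\label{eq:osc}
\osc(\gamma)\le\eps/2\ \Longrightarrow\ (s,v)\text{ is $\eps$-fair}\ \Longrightarrow\ \osc(\gamma)\le\log\frac{1+\eps}{1-\eps}\le3\eps.
\end{equation}

\subsection{Example}

Take two tasks with equal weights and $u_i(s,w)=f(w)-(s-w)^2$. Let $f=6$ on $[0,1/3]$ and $f=2$ on $[1/2,1]$, with $f$ linear in between. This can represent contention that sets in when a task spreads over too many cores. With efficient operation-levels, the allocations $(\frac14,\frac34)$, $(\frac12,\frac12)$ and $(\frac34,\frac14)$ are fair, while $(\frac13,\frac23)$ is not. Thus the fair set need not be convex.

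\subsection{Objective}

Fix $\eps,p\in(0,1/2]$. The \RM{} should stop after few rounds and return a pair that is $\eps$-fair and $\eps$-efficient with probability at least $1-p$. By uniform continuity there is a \emph{resolution} $\rho\in(0,1]$ such that
\begin{equation}\label{eq:rho}
|w-w'|\le\rho\ \Longrightarrow\ |u_i^*(w)-u_i^*(w')|\le\eps/100\quad\text{for all }i.
\end{equation}
The \RM{} does not know $\rho$. Our bounds are expressed through
\[
\Lambda\df\log\frac{1}{\eps\rho p\underline{\pi}}.
\]

\section{Learning Dynamics}\label{sec:Dynamics}

All allocations will be taken from
\[
\cV\df\{v\in\mathbf{\Delta}(n):\ \pi_i/c\le v_i\le c\pi_i\text{ for all }i\}.
\]
Let $I_i$ be the projection of $\cV$ on coordinate $i$. Define
\[
g_i(w)\df\log u_i^*(w),\qquad h_i(w)\df\log\frac{w}{\pi_i}+g_i(w),\qquad
P(v)\df\sum_{i=1}^n\int_{\pi_i}^{v_i}h_i(w)\,dw,
\]
and write $h(v)\df(h_i(v_i))_i$. Note that $0\le g_i\le\log c$. By (\ref{eq:osc}), it suffices to find $v$ with small $\osc(h(v))$ and then tune the operation-levels. The scheme never learns the functions $h_i$ pointwise. It learns only their integrals.

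The first two procedures below concern a single task and request measurements at shares in $I_i$. Proposition~\ref{Pr:Feasible} explains how these requests are served in parallel.

\subsection{Operation-level update}

The procedure $\Tune(i,w,\zeta,q)$, with $\zeta\in(0,1]$ and $q\in(0,1/2]$, holds the share of task $i$ at $w$. Let $J\df\lceil\log_{3/2}(4c/\zeta)\rceil$. To \emph{probe} an operation-level means to average
\[
\big\lceil128\,\sigma^2\zeta^{-2}\log((4J+4)/q)\big\rceil
\]
measurements at that level.

Starting from $[0,1]$, repeat the following $J$ times. Probe the two trisection points of the current interval, and discard the outer third next to the one with the smaller average, breaking ties arbitrarily. Then probe both endpoints of the last interval. Return the probed point $\hat s$ with the largest average, together with the projection $\hat u$ of that average on $[1,c]$.

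\subsection{Averaging over resource levels}

Tuning to accuracy $\delta$ at $\delta^{-2}$ random shares would estimate an integral of $g_i$ at cost $\delta^{-4}$. We instead tune roughly at many shares and accurately at few.

The procedure $\Avg(i,I,\delta,q)$ takes an interval $I\subseteq I_i$ and $\delta,q\in(0,1/2]$. Put $A\df4+\log c$ and $t_M\df\sqrt{2\log(4(M+1)/q)}$. Let $M$ be the least nonnegative integer with
\begin{equation}\label{eq:M}
2^M\ge2A(M+1)(t_M+2)/\delta.
\end{equation}
For $m=0,\dots,M$, divide $I$ into $4^{M-m}$ equal \emph{blocks of level $m$}. Process the levels in increasing order.
\begin{enumerate}
\item Independently draw a \emph{representative} for each block. At level $0$ it is a uniform point of the block. At level $m\ge1$ it is chosen uniformly among the representatives of the four sub-blocks.
\item At each representative $w$, run $\Tune(i,w,2^{-m},q/4^{M+1})$ and set $Y_m(w)\df\log\hat u$.
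\end{enumerate}
Let $R_m(w)$ be the representative of the level-$m$ block containing $w$. Return the step function
\begin{equation}\label{eq:ghat}
\hat g\df Y_0\circ R_0+\sum_{m=1}^M(Y_m-Y_{m-1})\circ R_m.
\end{equation}
It always satisfies $|\hat g|\le(M+1)\log c$.

\subsection{Resources update}

An \emph{epoch of length $K$} uses the parameters
\begin{equation}\label{eq:par}
\kappa\df\frac{\eps}{100K},\qquad\delta\df\frac{\kappa}{12},\qquad\tau\df2^{-K},\qquad q\df\frac{p}{3nK^3},\qquad B\df(M+2)\log c+1,
\end{equation}
with $M$ given by (\ref{eq:M}). It produces \emph{anchors} $x^0=\pi,x^1,\dots,x^K$ in $\cV$. Stage $j=0,\dots,K-1$ has two steps.
\begin{enumerate}
\item For each task $i$, each sign, and each $l=1,\dots,K$, run $\Avg(i,\cdot,\delta,q)$ on the \emph{shell}
\[
\{w\in I_i:\ 2^{-l}\le\pm(w-x_i^j)\le2^{-l+1}\},
\]
if it has positive length. Let $\hat g_i$ equal the returned function on each shell, and zero within distance $\tau$ of $x_i^j$.
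\item Form the model
\[
\hat P(y)\df\sum_{i=1}^n\int_{x_i^j}^{y_i}\Big(\log\frac{w}{\pi_i}+\hat g_i(w)\Big)dw+\kappa\sum_{l=0}^{j}\|y-x^l\|.
\]
It is a sum of $B$-Lipschitz functions, one for each coordinate. Using Lemma~\ref{Lm:Knapsack}, compute $x^{j+1}\in\cV$ such that
\begin{equation}\label{eq:step}
\hat P(x^{j+1})\le\hat P(y)+\delta\|y-x^j\|+2Bn\tau\qquad\text{for all }y\in\cV.
\end{equation}
\end{enumerate}

\subsection{Overall scheme}

Run epochs of lengths $K=2,4,8,\dots$ After each epoch, run $\Tune(i,x_i^K,\eps/100,q)$ for every task, obtaining $(\hat s_i,\hat u_i)$. Stop and return $(\hat s,x^K)$ if
\begin{equation}\label{eq:test}
\osc\Big(\big(\log(x_i^K\hat u_i/\pi_i)\big)_i\Big)\le\eps/10.
\end{equation}

\section{Resource Allocation Convergence Properties}\label{sec:Properties}

Assumptions~\ref{As:Noise} and~\ref{As:Utility} hold throughout this section.

\subsection{Feasibility, starvation avoidance and balance}

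An allocation in $\cV$ is feasible and gives every task between $1/c$ and $c$ times its weighted share. The next result shows that staying in $\cV$ costs only a constant factor.

\begin{proposition}[Feasibility]\label{Pr:Feasible}
Suppose each task $i$ adaptively requests at most $N$ measurements at shares in $I_i$. All requests can be served in at most $(2c+3)N$ rounds, using only allocations in $\cV$.
\end{proposition}
\begin{proof}
Start with singleton groups, and merge two groups whenever their total $\pi$-weight is at most $1/(c+1)$. At the end at most one group has weight at most $1/(2c+2)$, so there are at most $2c+3$ groups.

The groups take turns of $N$ rounds. In its turn, a group of weight $a<1$ receives its requested shares, where a task with no request counts as requesting $\pi_i$. If these shares total $z$, every other task $j$ receives $\theta\pi_j$, with $\theta=(1-z)/(1-a)$.

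It remains to check that $\theta\in[1/c,c]$. For a singleton this follows from the definition of $I_i$. For any other group, $a\le1/(c+1)$ and $0\le z\le ca$, so
\[
\frac1c\le\frac{1-ca}{1-a}\le\theta\le\frac1{1-a}\le c.\qedhere
\]
\end{proof}

\subsection{Accuracy of the estimates}

The probabilities in the next two propositions are conditional on the history before the call. A call \emph{succeeds} if the stated inequalities hold.

\begin{proposition}[Tuning]\label{Pr:Tune}
If $b\le\zeta/8$, then with probability at least $1-q$ the output of $\Tune(i,w,\zeta,q)$ satisfies
\[
|\hat u-u_i^*(w)|\le\zeta,\qquad u_i(\hat s,w)\ge u_i^*(w)-\zeta.
\]
\end{proposition}
\begin{proof}
Write $f=u_i(\cdot,w)$ and fix a maximizer $s^*$. By Assumption~\ref{As:Noise} and the Chernoff bound, an average of $N$ measurements has error above $b+\zeta/8$ with probability at most $2e^{-N\zeta^2/(128\sigma^2)}$. So, with probability at least $1-q$, all $2J+2$ probes have error at most $\zeta/4$. We show that in this case some probed point has value at least $f(s^*)-\zeta/2$. Both inequalities then follow from the choice of $\hat s$.

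Suppose $s^*$ is discarded at some step, say with the left third, and let $a<a'$ be the trisection points. Then $f(a)-f(a')\le\zeta/2$ and $0<a-s^*\le a'-a$. Concavity gives
\[
f(s^*)-f(a)\le\frac{a-s^*}{a'-a}\big(f(a)-f(a')\big)\le\zeta/2.
\]
Otherwise $s^*$ lies in the last interval, whose length is at most $\zeta/(4c)$. By symmetry assume $s^*\le1/2$, and let $a$ be the right endpoint of that interval. Concavity on $[s^*,1]$ gives $f(s^*)-f(a)\le c(a-s^*)/(1-s^*)\le\zeta/2$.
\end{proof}

We use the maximal form of Hoeffding's inequality \cite{Hoeffding}. If $X_1,\dots,X_N$ are independent, have mean zero and satisfy $|X_l|\le a$, then
\begin{equation}\label{eq:Hoeffding}
\mathbb{P}\Big[\max_{k\le N}|X_1+\dots+X_k|>ta\sqrt N\Big]\le2e^{-t^2/2}.
\end{equation}

\begin{proposition}[Averaging]\label{Pr:Average}
If $b\le2^{-M}/8$, then with probability at least $1-q$ the output of $\Avg(i,I,\delta,q)$ satisfies
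\[
\Big|\int_{I'}(\hat g-g_i)\Big|\le\delta|I|\qquad\text{for every interval }I'\subseteq I.
\]
With $L\df\log(1/(\delta q))$, we have $M=\cO(\log(L/\delta))$ and $2^M=\cO(M\sqrt L/\delta)$. The call uses $\cO(\delta^{-2}L^2M^4)$ measurements.
\end{proposition}
\begin{proof}
At the level-$m$ representatives, put $e_m\df Y_m-g_i$. The logarithm is $1$-Lipschitz on $[1,c]$, so $|e_m|\le2^{-m}$ when the corresponding calls of \Tune{} succeed. There are fewer than $2\cdot4^M$ such calls in all. With probability at least $1-q/2$, every one of them succeeds.

Rearranging (\ref{eq:ghat}) gives
\[
\hat g-g_i=\sum_{m=0}^MD_m+e_M\circ R_M,
\]
where
\[
D_0\df g_i\circ R_0-g_i,\qquad D_m\df e_{m-1}\circ R_{m-1}-e_{m-1}\circ R_m\quad(m\ge1).
\]

Fix $m$ and condition on the history just before the level-$m$ representatives are drawn. Suppose the earlier levels succeeded, so that $|D_m|\le A2^{-m}$. The values of $e_{m-1}$ are now fixed. Therefore the integrals of $D_m$ over the $4^{M-m}$ blocks of level $m$ are independent and have mean zero. Each is bounded by $a_m\df A2^{-m}4^{m-M}|I|$, and
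\[
a_m\sqrt{4^{M-m}}=A2^{-M}|I|.
\]
An initial segment of $I$ consists of whole blocks and at most one partial block. The partial block contributes at most $a_m\le A2^{-M}|I|$. By (\ref{eq:Hoeffding}), except with probability $q/(2(M+1))$, the integral of $D_m$ over every initial segment is at most $A(t_M+1)2^{-M}|I|$ in absolute value.

Sum over $m$ and add the contribution of $e_M$, which is at most $2^{-M}|I|$. With probability at least $1-q$, the error on every initial segment is then at most
\[
A(M+1)(t_M+2)2^{-M}|I|\le\delta|I|/2.
\]
Any interval $I'$ is a difference of two initial segments, which proves the first claim.

The bounds on $M$ and $2^M$ follow from the minimality in (\ref{eq:M}); in particular $M=\cO(L)$. A call of \Tune{} at level $m$ makes $\cO(M)$ probes of $\cO(4^mL)$ measurements each. The total over all levels is $\cO(4^MM^2L)=\cO(\delta^{-2}L^2M^4)$.
\end{proof}

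No modulus of continuity enters this proposition. The errors of \Tune{} may also be biased, since the cancellation comes from the choice of representatives.

\subsection{Minimizing the model}

\begin{lemma}\label{Lm:Knapsack}
Let $f(y)=\sum_if_i(y_i)$, where each $f_i$ is $B$-Lipschitz on $I_i$ and $B\ge1$. Let $x\in\cV$ and $\delta,\tau\in(0,1/2]$. With $n\,(B\delta^{-1}\log(n/\tau))^{\cO(1)}$ operations and evaluations of the $f_i$, one can find $x'\in\cV$ such that
\[
f(x')\le f(y)+\delta\|y-x\|+2Bn\tau\qquad\text{for all }y\in\cV.
\]
\end{lemma}
\begin{proof}
Let $H=\lceil\log_2n\rceil$ and $\xi=\delta/(2B(H+1))$. The \emph{moves} of task $i$ are the numbers $z_i\in\{0\}\cup\{\pm\tau e^{\xi l}:l=0,1,\dots\}$ with $x_i+z_i\in I_i$. A vector of moves for a set of tasks has a cost $\sum f_i(x_i+z_i)$ and two masses, $\sum\max(z_i,0)$ and $\sum\max(-z_i,0)$. Its \emph{type} records, for each mass, which of the sets $\{0\}$ and $[\tau e^{\xi l},\tau e^{\xi(l+1)})$ contains it. There are $\cO(\xi^{-2}\log^2(n/\tau))$ types.

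Place the tasks at the leaves of a binary tree of height $H$. A leaf stores all its moves. An internal node forms all concatenations of one entry from each child, and keeps a cheapest one of each type. For each entry $z$ at the root, scale down the moves of the heavier sign until the sum is zero. This changes $z$ by $|\sum_iz_i|$ in norm, and adding the result to $x$ gives a point of $\cV$. Let $x'$ be the best of these points. The operation count is as claimed.

Fix $y\in\cV$ and put $r=\|y-x\|$. Round each $y_i-x_i$ toward zero to a move $\bar z_i$. The rounding error has norm at most $\xi r+n\tau$. Hence
\[
f(x+\bar z)\le f(y)+B(\xi r+n\tau),\qquad\Big|\sum_i\bar z_i\Big|\le\xi r+n\tau.
\]
By induction, a node of height $l$ stores an entry that costs no more than the restriction of $\bar z$ to its tasks, and whose masses agree with those of that restriction within a factor $e^{\xi l}$. Since $e^{\xi H}-1\le2\xi H$, the corresponding root entry $z$ satisfies $|\sum_iz_i|\le(1+2H)\xi r+n\tau$. After scaling, its cost is at most $f(y)+2B(H+1)\xi r+2Bn\tau$, as required.
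\end{proof}

\subsection{Contraction}

Within an epoch, define the penalized potentials
\[
P_0\df P,\qquad P_{j+1}(y)\df P_j(y)+\kappa\|y-x^j\|,\qquad j=0,\dots,K.
\]
Every stage has the same measurement budget. The next result shows that the scale of the remaining error nevertheless halves from one stage to the next.

\begin{proposition}[Contraction]\label{Pr:Contract}
If all calls of \Avg{} in an epoch of length $K$ succeed, then every minimizer $y$ of $P_{K+1}$ on $\cV$ satisfies
\[
\|y-x^K\|\le r_K\df13Bn2^{-K}/\kappa.
\]
\end{proposition}
\begin{proof}
Fix a stage $j$ and a point $y\in\cV$. A shell that overlaps the segment from $x_i^j$ to $y_i$ has $2^{-l}\le|y_i-x_i^j|$. These shells therefore have total length at most $2|y_i-x_i^j|$. The part of the segment within distance $\tau$ of $x_i^j$ contributes an error of at most $\tau\log c$. Apply Proposition~\ref{Pr:Average} and sum over the tasks:
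\begin{equation}\label{eq:relative}
\big|\hat P(y)+P(x^j)-P_{j+1}(y)\big|\le2\delta\|y-x^j\|+n\tau\log c.
\end{equation}
Put $d\df\|x^{j+1}-x^j\|$ and $E\df3Bn\tau$. Since $B\ge2\log c$, inequalities (\ref{eq:step}) and (\ref{eq:relative}) give
\begin{equation}\label{eq:near}
P_{j+1}(x^{j+1})\le P_{j+1}(y)+2\delta d+3\delta\|y-x^j\|+E\qquad\text{for all }y\in\cV.
\end{equation}

Let $G_j\df P_j(x^j)-\min_{\cV}P_j$. For $0\le j\le K$, the definition of $P_{j+1}$ gives
\begin{equation}\label{eq:growth}
P_{j+1}(y)-P_{j+1}(x^j)\ge\kappa\|y-x^j\|-G_j\qquad\text{for all }y\in\cV.
\end{equation}
Thus every minimizer of $P_{j+1}$ lies within distance $G_j/\kappa$ of $x^j$.

Use (\ref{eq:near}) with $y=x^j$ and (\ref{eq:growth}) with $y=x^{j+1}$. This yields $(\kappa-2\delta)d\le G_j+E$. As $\kappa=12\delta$, we get $2\delta d\le(G_j+E)/5$. Now use (\ref{eq:near}) at a minimizer of $P_{j+1}$:
\[
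G_{j+1}\le\frac{G_j+E}{5}+\frac{G_j}{4}+E\le\frac{G_j}{2}+2E.
\]
Since $|h_i|\le2\log c$ on $I_i$ and $\cV$ has diameter at most $2$, we have $G_0\le4\log c\le Bn$. Hence $G_K\le2^{-K}G_0+4E\le13Bn2^{-K}$. The claim follows from (\ref{eq:growth}) with $j=K$.
\end{proof}

\subsection{Fairness}

The penalties change the minimizer of $P$, possibly by a large amount. They change its fairness only slightly.

\begin{proposition}[Fairness]\label{Pr:Fair}
Let $Q$ be $\beta$-Lipschitz on $\cV$ with respect to $\|\cdot\|$. If $y$ minimizes $P+Q$ on $\cV$, then $\osc(h(y))\le2\beta$.
\end{proposition}
\begin{proof}
Let $i$ and $j$ index a largest and a smallest component of $h(y)$.

If $y_i=\pi_i/c$, then $h_i(y_i)\le0$. Some task $l$ then has $y_l>\pi_l$, and so $h_l(y_l)>0$. This contradicts the choice of $i$. If $y_j=c\pi_j$, then $h_j(y_j)\ge\log c$. Some task $l$ then has $y_l<\pi_l$, and so $h_l(y_l)<\log c$. This contradicts the choice of $j$.

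A small transfer of resources from $i$ to $j$ therefore stays in $\cV$. Optimality of $y$ gives $h_j(y_j)-h_i(y_i)+2\beta\ge0$.
\end{proof}

\section{Overall Convergence Properties}\label{sec:Overall}

\subsection{Global convergence}

Operations are counted in the real-number model, with logarithms, exponentials and uniform random draws at unit cost.

\begin{theorem}[Global convergence]\label{Th:Main}
Let Assumptions~\ref{As:Noise} and~\ref{As:Utility} hold, and let $\eps,p\in(0,1/2]$. There is a constant $C\ge10$, depending only on $c$ and $\sigma$, such that the following holds if $b=0$, or more generally if $b\le\eps/(C\Lambda^3)$.

Every allocation applied by the scheme of Section~\ref{sec:Dynamics} lies in $\cV$. With probability at least $1-p$, the scheme stops within
\[
T\df\big\lceil C\,\eps^{-2}\Lambda^6\log^4(\Lambda/\eps)\big\rceil
\]
rounds and $n(\Lambda/\eps)^{\cO(1)}$ operations, and returns an $\eps$-fair and $\eps$-efficient pair.
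\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{Pr:Feasible}.

In an epoch of length $K$, both $M$ and $B$ are $\cO(\log(K\Lambda/\eps))$. Since $r_K=1300BnK2^{-K}/\eps$ and $n\le1/\underline\pi$, there is a power of two $K^*=\cO(\Lambda)$ with
\begin{equation}\label{eq:Kstar}
r_{K^*}\le\min\Big\{\rho,\ \frac{\eps\underline\pi}{100c}\Big\}.
\end{equation}
For $K\le K^*$, Proposition~\ref{Pr:Average} gives $L=\cO(\Lambda)$, $M=\cO(\log(\Lambda/\eps))$ and $2^M=\cO(\Lambda^3/\eps)$. If $C$ is large, the conditions on $b$ in Propositions~\ref{Pr:Tune} and~\ref{Pr:Average} hold in all these epochs.

An epoch makes at most $2nK^2$ calls of \Avg, followed by $n$ calls of \Tune{} for the stopping test. By the choice of $q$, the probability that one of them fails is at most $p/K$. Summing over $K=2,4,\dots,K^*$, all these calls succeed with probability at least $1-p$. We work on this event.

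\emph{The output is correct.} Suppose (\ref{eq:test}) holds after an epoch with $K\le K^*$. By Proposition~\ref{Pr:Tune}, the returned pair is $\eps/100$-efficient, and $|\hat u_i-u_i(\hat s_i,x_i^K)|\le\eps/50$. Hence $\osc(\gamma)\le\eps/10+\eps/25$. The pair is $\eps$-fair by (\ref{eq:osc}).

\emph{The scheme stops.} Suppose it reaches $K=K^*$, and let $y$ minimize $P_{K+1}$ on $\cV$. The function $P_{K+1}-P$ is Lipschitz with constant $(K+1)\kappa\le\eps/50$. So $\osc(h(y))\le\eps/25$ by Proposition~\ref{Pr:Fair}. By Proposition~\ref{Pr:Contract}, (\ref{eq:rho}) and (\ref{eq:Kstar}),
\[
|h_i(x_i^K)-h_i(y_i)|\le\frac{c}{\pi_i}\,r_K+\frac{\eps}{100}\le\frac{\eps}{50}.
\]
Thus $\osc(h(x^K))\le2\eps/25$. The errors of the final tuning add at most $\eps/50$, so (\ref{eq:test}) holds.

\emph{Cost.} In an epoch, each task makes at most $2K^2$ calls of \Avg. Each call uses $\cO(K^2\eps^{-2}\Lambda^2\log^4(\Lambda/\eps))$ measurements, and the same bound covers the stopping test. Summing over the epochs and applying Proposition~\ref{Pr:Feasible} gives the bound $T$. The operation count follows from Lemma~\ref{Lm:Knapsack}, since each $\hat g_i$ is a step function with $(\Lambda/\eps)^{\cO(1)}$ steps.
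\end{proof}

\subsection{Optimality}

The next bound holds even when every function $w\mapsto wu_i^*(w)$ is nondecreasing, so that $P$ is convex. Its second family of instances is a noisy binary search, as in \cite{FSSSSW}.

\begin{theorem}[Lower bound]\label{Th:Lower}
Let the weights be equal, $c=3$, $\eps\le1/40$, $p\le1/8$ and $\rho\le\eps/(1000n)$. Let the noise be independent Gaussian with mean zero and variance $\sigma^2$. Consider the utilities that satisfy Assumption~\ref{As:Utility} and (\ref{eq:rho}), do not depend on the operation-level, and have $wu_i^*(w)$ nondecreasing in $w$.

Suppose that on each such instance a scheme returns an $\eps$-fair pair within $T$ rounds with probability at least $1-p$. Then $T\ge c_0\sigma^2\eps^{-2}\Lambda$, where $c_0>0$ is an absolute constant.
\end{theorem}
\begin{proof}
We compare a reference instance with instances that differ from it in one task, by at most $16\eps$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $T$ rounds is at most $128T\eps^2/\sigma^2$. Suppose an event has probability at least $7/8$ under such an instance and at most $a\le1/4$ under the reference. The data-processing inequality then gives
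\begin{equation}\label{eq:KL}
128T\eps^2/\sigma^2\ge\tfrac78\log(1/a)-\log2\ge\tfrac38\log(1/a).
\end{equation}

\emph{First family.} In the reference, all utilities equal $2$. In instance $j$, the utility of task $j$ is changed to $2e^{7\eps}$. By (\ref{eq:osc}), an $\eps$-fair allocation for the reference has $|\log(v_j/v_l)|\le3\eps$ for all $j,l$. One for instance $j$ has $\log(v_j/v_l)\le-4\eps$ for all $l\ne j$. These $n+1$ sets of allocations are disjoint. So, for some $j$, the scheme run on the reference returns a solution of instance $j$ with probability at most $p/n$. Thus (\ref{eq:KL}) holds with $a=p/n$.

\emph{Second family.} In the reference, every task has utility
\[
\bar u(w)=2/\Pi_{[3/4,5/4]}(nw).
\]
Let $N=\lfloor1/(10^4n\rho)\rfloor\ge4$, and divide $[\frac{3}{4n},\frac{5}{4n}]$ into $N$ equal intervals $S_1,\dots,S_N$. Let $\psi_j$ equal $-1$ to the left of $S_j$, equal $1$ to its right, and interpolate linearly on $S_j$. In instance $j$, task $1$ has utility $\bar ue^{4\eps\psi_j}$. This function takes values in $[1,3]$ and is Lipschitz with constant $5n+48nN\eps\le\eps/(100\rho)$. Its product with $w$ is nondecreasing. So the instance belongs to the stated class.

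Suppose $v_1\le\min S_j$. Then $\gamma_1\le\log2-4\eps$. Some other task $l$ has $nv_l\ge(n-\frac54)/(n-1)\ge\frac34$, and so $\gamma_l\ge\log2$. By (\ref{eq:osc}), the allocation is not $\eps$-fair. Similarly, if $v_1\ge\max S_j$, then $\gamma_1\ge\log2+4\eps$, while some other task has $nv_l\le\frac54$ and $\gamma_l\le\log2$. Every solution of instance $j$ therefore has $v_1$ in the interior of $S_j$. These $N$ sets are disjoint, so (\ref{eq:KL}) holds with $a=1/N$.

Finally, $1/\eps\le1/(n\rho)\le N^9$. Hence $\Lambda=\log(n/(\eps\rho p))\le2\log(n/p)+18\log N$, and the two bounds together prove the theorem.
\end{proof}

\subsection{Varying demands}\label{sec:Drift}

Adaptation to changing demands is one of the aims of \cite{Chasparis}. We model them by a sequence of utilities $u_i^k$, fixed in advance, each satisfying Assumption~\ref{As:Utility} and (\ref{eq:rho}) with a common $\rho$. The sequence has \emph{drift} $\nu$ if $\sup|u_i^{k+1}-u_i^k|\le\nu$ for all $i$ and $k$. Each round is judged by its own utilities.

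\begin{proposition}[Tracking]\label{Pr:Track}
Let Assumption~\ref{As:Noise} hold with $b=0$.
\begin{enumerate}
\item There is $C'=C'(c,\sigma)$ such that, if $\rho$ is known and $\nu\le p\eps^3/(C'\Lambda^{13})$, a periodic scheme is $2\eps$-fair and $2\eps$-efficient in an expected fraction at least $1-2p$ of the rounds of every period.
\item Let $n=2$, $c=3$ and $\eps\le1/40$, with equal weights and independent Gaussian noise of variance $\sigma^2$. If $12000\,\eps^3/\sigma^2\le\nu\le\eps$, then for every scheme and arbitrarily long horizons, some sequence with drift $\nu$ makes the expected fraction of rounds that are not $\eps$-fair at least $1/12$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $T=\cO(\eps^{-2}\Lambda^{10})$ be as in Theorem~\ref{Th:Main}, and use periods of $\lceil T/p\rceil$ rounds. In each period, run the scheme for at most $T$ rounds. Then hold its output, or the allocation $\pi$ if it has not stopped.

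Relative to the utilities at the start of the period, the drift acts as a bias $b=2\nu T/p$. For large $C'$ this is at most $\eps/(C\Lambda^3)\le\eps/10$, so Theorem~\ref{Th:Main} applies to those utilities. During the period, each ratio $v_i/\phi_i$ changes by a factor between $e^{-2b}$ and $e^{2b}$, and each efficiency loss grows by at most $2b$. With probability at least $1-p$, the held pair therefore remains $2\eps$-fair and $2\eps$-efficient. Learning occupies a fraction at most $p$ of the period.

(2) Let $N=\lceil12\eps/\nu\rceil\le13\eps/\nu$, and take a horizon made of blocks of $3N$ rounds. Set $u_2^k\equiv2$ and $u_1^k\equiv2e^{\chi a_k}$, where $\chi$ is an independent uniform sign for each block. Within a block, $a_k$ rises linearly from $0$ to $4\eps$ in the first third, stays constant in the second, and falls linearly to $0$ in the last. The drift is at most $12\eps/N\le\nu$.

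Given the earlier blocks, the divergence between the two signs is at most $3N(17\eps)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In the middle third, the $\eps$-fair sets of the two signs are disjoint by (\ref{eq:osc}). Each such round thus fails to be $\eps$-fair with probability at least $1/4$. Averaging over the signs yields a fixed sequence with the stated property.
\end{proof}

\subsection{Discussion}

The logarithmic dependence on $\rho$ is possible because any fair allocation is accepted. Finding the best one is much harder. Take two tasks with equal weights and constant utility $2$. Their only fair allocation has $v_iu_i=1$. Now give the first utility a narrow peak of height $3$ somewhere in $[0.41,0.45]$. This creates fair allocations with $v_iu_i\ge1.1$, all with $v_1$ under the peak. Locating them is an unstructured search, even without noise.

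The estimation and contraction arguments use the fact that each utility depends on its own share. They do not use the geometry of the simplex. If computation is disregarded, they apply to any convex constraints.

\begin{proposition}[General constraints]\label{Pr:General}
Let $\cV\subseteq[0,1]^n$ be a known nonempty compact convex set, and let $h_i:[0,1]\to[0,1]$ be unknown continuous functions. Suppose a round at $v\in\cV$ returns $h_i(v_i)+\eta_i$ for each $i$, with Assumption~\ref{As:Noise} and $b=0$. For $\eps,r,p\in(0,1/2]$, one can use $n\eps^{-2}\log^{\cO(1)}(n/(\eps rp))$ rounds to find $x\in\cV$ such that, with probability at least $1-p$, some $y\in\cV$ with $\|y-x\|\le r$ satisfies
\[
\sum_ih_i(y_i)(z_i-y_i)\ge-\eps\|z-y\|\qquad\text{for all }z\in\cV.
\]
\end{proposition}
\begin{proof}
Run one epoch from any $x^0\in\cV$, with $c=e$, $g_i=h_i$ and $P(v)=\sum_i\int_0^{v_i}h_i$. Omit the term $\log(w/\pi_i)$ from the model. Obtain $Y_m$ by averaging measurements and projecting on $[0,1]$. Serve one coordinate at a time, and minimize the model exactly.

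The proofs of Propositions~\ref{Pr:Average} and~\ref{Pr:Contract} apply, now with $G_0\le n\le Bn$. For a suitable $K=\cO(\log(n/(\eps rp)))$ we have $r_K\le r$. Take $x=x^K$, and let $y$ minimize $P_{K+1}$. Since $(K+1)\kappa\le\eps$, optimality of $y$ along the segment toward $z$ gives the inequality.
\end{proof}

When $\cV$ is the set of edge loads of a network and the $h_i$ are latencies, this inequality is an approximate form of the Wardrop equilibrium condition \cite{BMW}. The latencies need not be monotone.

\section{Conclusions and Future Work}\label{sec:Conclusions}

For bounded continuous utilities that are concave in the operation-level, a fair and efficient allocation can be learned from sub-Gaussian measurements in $\eps^{-2}$ rounds, up to logarithmic factors. This order is optimal. The number of tasks, the roughness of the utilities, their lack of monotonicity and the nested search for operation-levels affect only the logarithms.

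Three questions are not settled here. The upper and lower bounds differ by powers of $\Lambda$, and we have not tried to make the constants practical. The rounds spent on learning are feasible and starve no task, but they need not be fair, so the optimal cumulative unfairness remains open. Finally, the lower bound relies on noise. We do not know whether, for Lipschitz utilities and exact measurements, a number of rounds polynomial in $\log(1/\eps)$ suffices on every instance.

\end{document}
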